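\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hb}{\hat\beta}
\newcommand{\tl}{\tilde\lambda}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The critical number of parameters for sequential detection of a change-point in a nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear regression with $q$ parameters is fitted by least squares on $m$ historical observations, and later observations are monitored by a weighted CUSUM of the centred residuals. We determine how fast $q$ may grow with $m$. The observations are independent, the error density is comparable to a log-concave density, and the model is identifiable, with a sub-Gaussian gradient that is H\"older of order $s-1\in(0,1]$ in a dimension-free sense. Then the classical Wiener limit holds up to $q=m^{(s+1)/(s+2)}$, apart from a logarithmic factor. For every $s$ there is a model with an intercept whose false alarm probability tends to one beyond this dimension. The critical dimension for smooth models is therefore $m^{3/4}$. When the Hessian is bounded and Lipschitz, we obtain the limit law through the transition: the Wiener process acquires a drift, given by the mean product of the leverage and the mean curvature of the model.

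A second test refits the model after each observation and has no such barrier. For polynomial horizons and a true regression function of at most logarithmic size on the sample, it is valid for every permutation-invariant estimator whose in-sample mean squared error is uniformly $o(1/\log m)$. This includes least squares in models with polynomial diameter and Lipschitz constant when $q\log^3m=o(m)$.
\end{abstract}

\section{Introduction}
The aim of this paper is to find out how large a nonlinear model $Y_i=f(X_i;\beta_i)+\eps_i$ can be if a change in it is to be detected from its own residuals. We work in the sequential setting of Chu et al.\ (1996). The parameter $\beta\in\R^q$ is estimated on $m$ observations free of change, and each later observation is examined as it arrives.

For linear models, Horv\'ath et al.\ (2004) obtained the limit law of the weighted CUSUM of the residuals, and Hu\v skov\'a and Kirch (2012) calibrated it by a sequential bootstrap. Ciuperca (2012) carried this test over to nonlinear least squares. She pointed out two difficulties: the estimator has no explicit form, and the linear theory depends on the presence of an intercept. Kirch and Tadjuidje Kamgaing (2015) treat general estimating functions. In all these papers $q$ is fixed. For large models, recent work evaluates the residuals on observations not used in the fit. See Bastian et al.\ (2026) for monitoring with neural networks, and Qian et al.\ (2024) for the a posteriori problem.

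General results on plug-in statistics suggest that the original test should fail near $q=m^{1/2}$. This ``quadratic barrier'' was found by Portnoy (1988). Lin et al.\ (2024) establish it for smooth $Z$-estimators, and show that a jackknife correction is valid up to $q=m^{2/3}$, apart from logarithms. The usual ways around the barrier are cross-fitting (Chernozhukov et al., 2018) and leave-one-out stability of order $o(m^{-1/2})$ (Chen et al., 2022). For a least squares fit evaluated at one of its own observations, the leave-one-out change is typically of order $q/m$, so the latter condition again amounts to $q=o(m^{1/2})$.

We show that the test goes much further, with no correction and no splitting, if the model has an intercept or the residuals are centred by their historical mean. Under the conditions of Section 2, of which the main ones are a nearly log-concave error density and dimension-free bounds on the gradient, we prove the following.
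\begin{itemize}
\item For a model of smoothness $s\in(1,2]$, the test has the classical level and power when $q\log^2m=O(m^{(s+1)/(s+2)})$. The exponent is sharp for every $s$ (Theorems \ref{T1} and \ref{T3}).
\item If the Hessian is also bounded and Lipschitz and $q\log^2m=O(m^{4/5})$, the level is asymptotically correct \emph{if and only if} an explicit curvature coefficient, of size at most $Cq^2$, is $o(m^{3/2})$ (Theorem \ref{T2}).
\end{itemize}
Without intercept or centring, the test can indeed fail as soon as $q/m^{1/2}\to\infty$ (Section 5.3). The proofs use an inequality on the change in the \emph{law} of a least squares estimator when one observation is deleted (Proposition \ref{P1}). It plays the part of the explicit formula that is missing in the nonlinear case.

We also give a second test, in which the model is refitted as the data arrive. For polynomial horizons and a regression function of at most logarithmic size on the sample, it is valid when $q\log^3m=o(m)$. It needs only a crude Lipschitz condition on the model and four moments of the errors.

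Section 2 contains the assumptions. The two tests are studied in Sections 3 and 4, and examples are given in Section 5. The proofs are in Section 6, and the auxiliary lemmas are in the Appendix.

\section{Model and notations}
Consider
\[
Y_i=f(X_i;\beta_i)+\eps_i,\qquad i=1,\dots,m+T_m,\qquad \beta_i\in\Theta\subset\R^q,
\]
where the regressors are i.i.d.\ with law $P$, and $\beta_1=\dots=\beta_m=\beta^0$. Under $H_0$ all the $\beta_i$ equal $\beta^0$. Under $H_1$ they equal $\beta^0$ for $i\le m+k^0_m$, and $\beta^1$ afterwards. We suppose $T_m/m\to T\in(0,\infty]$, where $T_m=\infty$ is allowed, and put $\tau=T/(1+T)$, with $\tau=1$ if $T=\infty$. The model, $P$, $\beta^0$, $\beta^1$ and $q$ may depend on $m$. The law of the errors and the constants $L$, $s$, $\gamma$ below do not.

We write $d_\beta=f(\cdot;\beta)-f(\cdot;\beta^0)$, $Pu=\int u\,dP$, and $P_m$ for the average over the first $m$ observations. Euclidean and operator norms are denoted by $|\cdot|$ and $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The norm of $L^p(P)$ is $\|\cdot\|_p$, and $\|u\|_{\psi_j}=\inf\{c>0:P\exp(|u/c|^j)\le2\}$. We use freely that $\|u\|_p\le C_p\|u\|_{\psi_1}$ and $\|uv\|_{\psi_1}\le\|u\|_{\psi_2}\|v\|_{\psi_2}$. The constants $c,C$ do not depend on $m$, and ``w.h.p.'' means with probability tending to one. Throughout the asymptotic statements,
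\[
\delta=(q\log m/m)^{1/2}\qquad\text{and}\qquad q\log^3m=o(m),\ \text{ that is, }\ \delta\log m\to0 .
\]

Both tests use the following two assumptions.

\noindent\textbf{(A1)} The $\eps_i$ are i.i.d.\ and independent of the regressors, with mean $0$, variance $\sigma^2>0$ and a finite fourth moment.

\noindent\textbf{(A2)} $\Theta$ is compact with diameter at most $m^L$, and $|f(x;\beta)-f(x;\beta')|\le U(x)|\beta-\beta'|$ with $PU^2\le m^L$.

\smallskip
The first test needs two more.

\noindent\textbf{(A3)} The errors have a density $\varphi$ with $c\varphi_0\le\varphi\le C\varphi_0$, for some log-concave density $\varphi_0$.

\noindent\textbf{(A4)} $\Theta$ contains the ball of radius $1/L$ about $\beta^0$, and $\|d_\beta\|_2\ge|\beta-\beta^0|/L$ on $\Theta$. The gradient $z=\dot f(\cdot;\beta^0)$ exists, and $\|v^tz\|_{\psi_2}\le L|v|$ for all $v\in\R^q$. For some $s\in(1,2]$ and all $\beta,\beta'\in\Theta$, the remainder $\rho_\beta=d_\beta-(\beta-\beta^0)^tz$ satisfies
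\[
\|\rho_\beta-\rho_{\beta'}\|_{\psi_2}\le L|\beta-\beta'|,\qquad
\|\rho_\beta-\rho_{\beta'}\|_{\psi_1}\le L|\beta-\beta'|\max(|\beta-\beta^0|,|\beta'-\beta^0|)^{s-1}.
\]
Assumption (A3) covers log-concave laws, finite Gaussian mixtures, and densities on a compact interval that are bounded above and below. No symmetry is required. By (A4), the matrix $B=P(zz^t)$ satisfies $L^{-2}I\le B\le CI$. For the exact limit law we add the following.

\noindent\textbf{(A5)} For every $x$, the Hessian $\ddot f(x;\beta)$ exists on the ball in (A4). There it is bounded by $L$ and $L$-Lipschitz in $\beta$, in operator norm.

\smallskip
Fix $\gamma\in[0,1/2)$. For residuals $e=(e_i)$, the detector is
\begin{equation}\label{det}
\Gamma_k(e)=\frac1{g(m,k,\gamma)}\Big(\sum_{i=m+1}^{m+k}e_i-\frac km\sum_{i=1}^me_i\Big),\qquad
g(m,k,\gamma)=m^{1/2}\Big(1+\frac km\Big)\Big(\frac k{m+k}\Big)^\gamma .
\end{equation}
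For least squares residuals in a model with a free intercept, the second sum is zero. Then (\ref{det}) is the detector of Horv\'ath et al.\ (2004) and Ciuperca (2012). We write $\Gamma^0_k$ for the oracle detector, computed from $e_i=Y_i-f(X_i;\beta^0)$. With $W$ a Wiener process, let
\[
V_\mu=\sup_{0<t\le\tau}\frac{|W(t)+\mu t|}{t^\gamma},
\]
and let $c_\alpha$ be the $(1-\alpha)$ quantile of $V_0$, for $0<\alpha<1$.

\section{Test by weighted CUSUM, without refitting}
Let $\hb$ be a measurable global minimizer over $\Theta$ of $Q(\beta)=\sum_{i\le m}[Y_i-f(X_i;\beta)]^2$. Put $\hat\eps_i=Y_i-f(X_i;\hb)$ and $\hat\sigma^2=Q(\hb)/m$. The test rejects $H_0$ when
\[
Z_\gamma(m)=\hat\sigma^{-1}\sup_{1\le k\le T_m}|\Gamma_k(\hat\eps)|>c_\alpha .
\]
The historical residuals are in-sample and the later ones are not. The effect of this difference is measured by
\[
\Delta_m=(P_m-P)d_{\hb}.
\]
By Lemma \ref{Ldet}, the test behaves like the oracle test when $\Delta_m=o_\PP(m^{-1/2})$. A bound that is uniform over $|\beta-\beta^0|\le C\delta$ gives only $\Delta_m=O_\PP(\delta^2)$, which is the quadratic barrier. The following theorem gains a factor $\delta^s\log m$.

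\begin{theorem}\label{T1}
Under (A1)--(A4),
\begin{equation}\label{main}
\Delta_m=O_\PP\big(\delta m^{-1/2}+\delta^{s+2}\log m\big).
\end{equation}
If $q\log^2m=O(m^{(s+1)/(s+2)})$, then $\sup_k|\Gamma_k(\hat\eps)-\Gamma_k^0|\to0$ in probability under both hypotheses, and the following hold.

(i) Under $H_0$, $Z_\gamma(m)$ converges in law to $V_0$.

(ii) Under $H_1$, $Z_\gamma(m)\to\infty$ in probability, provided that $k_m^0=O(m)$, $k^0_m+m\le T_m$, $\|d_{\beta^1}\|_2=O(1)$ and $m^{1/2}|Pd_{\beta^1}|\to\infty$.
\end{theorem}

For $s=2$ the exponent is $3/4$. To describe what happens at that dimension, define
\[
\ell=z^tB^{-1}z,\qquad u_0=\tr\big(B^{-1}\ddot f(\cdot;\beta^0)\big),\qquad \kappa=u_0-z^tB^{-1}P(zu_0).
\]
The function $\ell/m$ is the leverage. The function $\kappa$ is the component of $u_0$ normal to the tangent space, that is, the mean curvature vector of the model in $L^2(P)$. Up to the factor $\sigma^2/2m$, it is the classical bias of the fitted values (Box, 1971; Bates and Watts, 1980). Under (A4) and (A5), $|P(\ell\kappa)|\le Cq^2$.

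\begin{theorem}\label{T2}
Assume (A1)--(A5), with $s=2$. Then
\begin{equation}\label{drift}
\Delta_m=-\frac{\sigma^2}{2m^2}P(\ell\kappa)+O_\PP\big(\delta m^{-1/2}+\delta^5\log m\big).
\end{equation}
Suppose that $q\log^2m=O(m^{4/5})$, and put $\mu_m=\sigma P(\ell\kappa)/(2m^{3/2})$. Under $H_0$,
\[
\PP[Z_\gamma(m)>c_\alpha]-\PP[V_{\mu_m}>c_\alpha]\to0 .
\]
The false alarm probability tends to $\alpha$ if and only if $\mu_m\to0$, which is always the case when $q=o(m^{3/4})$. It tends to one if $|\mu_m|\to\infty$.
\end{theorem}

The exponent in Theorem \ref{T1} cannot be raised for any $s$, even in a model with an intercept.

\begin{theorem}\label{T3}
Let $s\in(1,2]$, assume (A1) and (A3), and consider the model (\ref{two}) of Section 5.2, which satisfies (A2) and (A4). Suppose that $q\to\infty$ and $q/m^{(s+1)/(s+2)}\to x\in[0,\infty]$. Under $H_0$, if $x<\infty$, then $Z_\gamma(m)$ converges in law to $V_\mu$ with $\mu=\frac14\sigma^{s-1}(2x)^{1+s/2}$. If $x=\infty$, then $Z_\gamma(m)\to\infty$ in probability.
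\end{theorem}

\begin{remark}
When the statistic diverges under $H_0$, no critical values that are bounded in probability, uniformly in $k$, can restore the level. This applies in particular to bootstrap critical values which reproduce the classical limit.
\end{remark}

We now state the inequality behind these results. The design is fixed for the moment. Let $G$ be a finite ordered set, and for $\beta\in G$ let $d_\beta=(d_\beta(1),\dots,d_\beta(m))$ be any vector of $\R^m$. Let $J_\beta:\R^m\to\{1,\dots,N\}$ be Borel maps with convex level sets. They record side information on the residuals. Let $\tb$ be the first minimizer of $\sum_j[\eps_j-d_\beta(j)]^2$. Its \emph{label} is
\[
\tl=\big(\tb,J_{\tb}(\eps-d_{\tb})\big)\in\Lambda=G\times\{1,\dots,N\}.
\]
Define $\tb^{(i)}$ and $\tl^{(i)}$ in the same way, but omit $j=i$ from the sum and replace the $i$th residual by $0$.

\begin{proposition}\label{P1}
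If the errors are i.i.d., centred and satisfy (A3), then
\[
\sum_{i=1}^m\sum_{\lambda\in\Lambda}\big|\PP[\tl=\lambda]-\PP[\tl^{(i)}=\lambda]\big|
\le C\Big(\log|\Lambda|+\sum_{i=1}^m\E\big[d_{\tb}(i)^2\wedge1+d_{\tb^{(i)}}(i)^2\wedge1\big]\Big),
\]
where $C$ depends only on the law of the errors.
\end{proposition}

This is a nonlinear counterpart of the fact that the leverages sum to the dimension. Information bounds for general algorithms (Russo and Zou, 2016; Xu and Raginsky, 2017) give an average effect per observation of order $(\log|\Lambda|/m)^{1/2}$. Here the square root disappears, because the set of responses that lead to a given label is convex.

For a random design, let $d_\beta(j)=d_\beta(X_j)$ for functions $d_\beta$. The maps $J_\beta(r)$ may now depend measurably on the design, \emph{provided that they do not depend on $X_i$ when $r_i=0$}.

\begin{proposition}\label{P2}
Assume (A1) and (A3), with $m\ge3$ and $|\Lambda|\ge2$. If $h_\lambda$, $\lambda\in\Lambda$, are deterministic functions with $\|h_\lambda\|_{\psi_1}\le R$, then
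\[
\E\big|(P_m-P)h_{\tl}\big|\le CR\Big[m^{-1/2}+\Big(\frac{\log|\Lambda|}m+\max_{\beta\in G}\|d_\beta\|_2^2\Big)\log m\Big].
\]
\end{proposition}

\section{Test by weighted CUSUM, with refitting}
The barrier arises from comparing in-sample with out-of-sample residuals. It disappears if all the residuals are in-sample. Ciuperca (2012) uses the refitted estimator to generate bootstrap errors, and we use it in the detector itself. The exchangeability of refitted residuals is the principle of conformal inference (Vovk et al., 2005; Chernozhukov et al., 2021). Here it has to control the whole monitoring path, along which the fit may be unstable.

\noindent\textbf{(A6)} $T_m\le m^L$, and there are known numbers $A_m=O(\log m)$ such that $\max_{i\le m+T_m}|f(X_i;\beta^0)|\le A_m$ w.h.p.

For $n\ge m$, let $\hat f_n$ be any estimator computed from the first $n$ observations and invariant under their permutations. Let $\bar f_n$ be $\hat f_n$ truncated to $[-A_m,A_m]$, and put $e^{[n]}_i=Y_i-\bar f_n(X_i)$ and $\bar\sigma^2=m^{-1}\sum_{i\le m}(e_i^{[m]})^2$. The second test rejects $H_0$ when
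\[
Z^{(r)}_\gamma(m)=\bar\sigma^{-1}\max_{1\le k\le T_m}\big|\Gamma_k(e^{[m+k]})\big|>c_\alpha .
\]

\begin{theorem}\label{T4}
Assume (A1), (A6) and $H_0$. If
\begin{equation}\label{cons}
v_m^2:=\max_{m\le n\le m+T_m}\frac1n\sum_{i=1}^n\big[\hat f_n(X_i)-f(X_i;\beta^0)\big]^2=o_\PP(1/\log m),
\end{equation}
then $\max_k|\Gamma_k(e^{[m+k]})-\Gamma^0_k|\to0$ in probability, and $Z^{(r)}_\gamma(m)$ converges in law to $V_0$.
\end{theorem}

\begin{theorem}\label{T5}
Assume (A1), (A2), (A6) and $q\log^3m=o(m)$. Let $\hat f_n$ be a least squares fit over $\Theta$, selected as a function of the unordered sample.

(i) Under $H_0$, condition (\ref{cons}) holds, so the test has asymptotic level $\alpha$.

(ii) Under $H_1$, $Z_\gamma^{(r)}(m)\to\infty$ in probability, provided that $k_m^0=O(m)$, $k^0_m+m\le T_m$, $\|d_{\beta^1}\|_2=O(1)$ and $\liminf|Pd_{\beta^1}|>0$.
\end{theorem}

No differentiability, identifiability or error density is needed here. The price is one fit per observation.

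\section{Examples}
\subsection{Single-index models and networks}
Let $f(x;\beta)=\phi(\beta^tx)$, with $\Theta$ a ball of radius $L$ about $\beta^0$, and let $X$ be isotropic and sub-Gaussian. Suppose that $0<c\le\phi'\le C$ and that $\phi'$ is H\"older of order $s-1$. Then $\|d_\beta\|_2\ge c|\beta-\beta^0|$ and
\[
|\rho_\beta-\rho_{\beta'}|(x)\le C|(\beta-\beta')^tx|\,\min\Big\{1,\ \max\big(|(\beta-\beta^0)^tx|,|(\beta'-\beta^0)^tx|\big)^{s-1}\Big\}.
\]
Hence (A2) and (A4) hold. If $\phi''$ is bounded, Theorem \ref{T1} applies for $q\log^2m=O(m^{3/4})$.

A ReLU network of bounded depth satisfies (A2) if its weights and $\E|X|^2$ are bounded by a power of $m$. Theorem \ref{T5} therefore applies to it under (A1) and (A6).

\subsection{A two-group model with an intercept}
Let $X=(w,\xi)$, where $w$ is Bernoulli$(1/2)$ and $\xi\sim\mathcal N(0,I_{q-1})$ is independent of $w$. For $\beta=(a,\eta)$ with $|a|\le1$ and $|\eta|\le1$, let
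\begin{equation}\label{two}
f(X;\beta)=a+w\big(\eta^t\xi+|\eta|^s\big),\qquad\beta^0=0 .
\end{equation}
Here $z=(1,w\xi)$, $\rho_\beta=w|\eta|^s$ and $\|d_\beta\|_2^2\ge|\beta|^2/2$, so (A2) and (A4) hold.

For $s=2$, assumption (A5) holds too, with $\ell=1+2w|\xi|^2$ and $\kappa=4(q-1)(w-1/2)$. Thus $P(\ell\kappa)=2(q-1)^2$, and Theorems \ref{T2} and \ref{T3}, which are proved by different methods, give the same drift $\sigma q^2/m^{3/2}$ to first order.

\subsection{A model without an intercept}
Let $f(x;\beta)=\beta^tx+|\beta|^2$ on the unit ball, with $X\sim\mathcal N(0,I_q)$, $\beta^0=0$ and $q\to\infty$. Assume (A1) and (A3). By Lemma \ref{Lnet}, $|\hb|=O_\PP(\delta)$. Uniformly for $|\beta|\le C\delta$,
\[
m^{-1}[Q(\beta)-Q(0)]=|\beta|^2(1+o_\PP(1))-2\beta^tP_m(\eps X).
\]
Hence $Pd_{\hb}=|\hb|^2=\sigma^2(q/m)(1+o_\PP(1))$. For $k=\min(m,T_m)$, the uncentred sum $\sum_{i=m+1}^{m+k}\hat\eps_i$ equals $-kPd_{\hb}+O_\PP(m^{1/2})$. The uncentred test therefore has false alarm probability tending to one when $q/m^{1/2}\to\infty$.

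In this model $P(\ell\kappa)=2q^2$. By Theorem \ref{T2}, centring moves its critical dimension to exactly $m^{3/4}$.

\section{Proofs of the Theorems and Propositions}
Under (A2), fix an ordered $m^{-L-5}$-net $\Theta_m$ of $\Theta$ that contains $\beta^0$, with $\log|\Theta_m|\le Cm\delta^2$. Every $\beta\in\Theta$ has a neighbour $\beta'\in\Theta_m$ such that
\begin{equation}\label{net}
|\beta-\beta'|\le m^{-5},\qquad|d_\beta-d_{\beta'}|\le m^{-5}U_0,\qquad PU_0^2\le1,
\end{equation}
where $U_0$ is a fixed function. For Theorems \ref{T1} and \ref{T2} we first make an affine change of parameter so that $\beta^0=0$ and $B=I$. This alters only the constants.

\medskip
\noindent\textbf{Proof of Proposition \ref{P1}.}
Since the errors are centred, $0$ is interior to the support of $\varphi_0$. Choose $b\in(0,1]$ such that $\varphi$ is bounded below on $[-2b,2b]$.

\emph{Step 1: an information bound.} Write $\varphi=c_0\varphi_0+(1-c_0)\varphi_1$, with $0<c_0<1$. Put $\omega_j=*$ if $\eps_j$ is drawn from $\varphi_0$, and $\omega_j=\eps_j$ otherwise. Given $\omega$, the errors are independent, and each has a log-concave law or is constant.

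Fix $i$ and condition on $\omega_{-i}=(\omega_j)_{j\ne i}$. Let $p_\lambda(t)$ be the conditional probability that $\tl=\lambda$ when $\eps_i$ is set equal to $t$. Differences of sums of squares are affine in $\eps$, so the set of $\eps$ with label $\lambda$ is convex. Products of log-concave laws are log-concave (Pr\'ekopa, 1973). Hence each $p_\lambda$ is a log-concave function. Also $\sum_\lambda p_\lambda\equiv1$.

Let $\mathcal V_i=\sum_\lambda\Var_\varphi\sqrt{p_\lambda}$, which is at most $C\sum_\lambda\Var_{\varphi_0}\sqrt{p_\lambda}$. The Kullback--Leibler divergence dominates the squared Hellinger distance. So the last sum is at most the mutual information of $\eps_i$ and $\tl$, given $\omega_{-i}$ and $\omega_i=*$. By the conditional independence of the errors,
\begin{equation}\label{info}
\sum_i\E\mathcal V_i\le C\sum_iI(\eps_i;\tl\mid\omega)\le CI(\eps;\tl\mid\omega)\le C\log|\Lambda| .
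\end{equation}
Put $\mathcal E=\mathcal V_i+\E[d_{\tb}(i)^2\wedge1+d_{\tb^{(i)}}(i)^2\wedge1\mid\omega_{-i}]$. For vectors indexed by $\Lambda$, write $x\approx y$ if $\sum_\lambda|x_\lambda-y_\lambda|\le C\mathcal E$. By (\ref{info}), it suffices to prove that $\int p\,\varphi\approx$ the conditional law of $\tl^{(i)}$.

\emph{Step 2: restriction.} Let $G'=\{\beta\in G:|d_\beta(i)|\le b\}$. If $G'$ is empty, then $\mathcal E\ge b^2$ and there is nothing to prove. Otherwise define $p'_\lambda(t)$ like $p_\lambda(t)$, with the minimization restricted to $G'$. The two labels agree unless $|d_{\tb}(i)|>b$, so $\sum_\lambda\int|p_\lambda-p'_\lambda|\varphi\le C\mathcal E$. For $\lambda=(\beta,j)$ with $\beta\in G'$, put
\[
a_\lambda=d_\beta(i),\qquad y_\lambda=\int\sqrt{p'_\lambda}\,\varphi,\qquad v_\lambda=\Var_\varphi\sqrt{p'_\lambda},\qquad\bar p_\lambda=\int p'_\lambda\varphi .
\]
Since $(\sqrt p-\sqrt{p'})^2\le|p-p'|$, we obtain
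\begin{equation}\label{restr}
\sum_\lambda v_\lambda+\sum_\lambda a_\lambda^2\bar p_\lambda\le C\mathcal E .
\end{equation}

\emph{Step 3: a linear perturbation.} Let $p''_\lambda(t)$ be the conditional law of the label obtained by minimizing
\[
\sum_{j\ne i}[\eps_j-d_\beta(j)]^2-2t\,d_\beta(i)
\]
over $G'$, and taking $t$ as the $i$th residual. These functions are again log-concave with sum one. Moreover $p''(0)\approx$ the conditional law of $\tl^{(i)}$, because the two labels agree unless $|d_{\tb^{(i)}}(i)|>b$.

For real $a,a'$ we have $(t+a-a')^2-t^2\ge-2t(a'-a)$. Hence, if $\beta$ is the first minimizer of the perturbed criterion, it is also the first minimizer over $G'$ of the sum of squares with $\eps_i=t+d_\beta(i)$. The residuals are the same in the two problems. Therefore
\begin{equation}\label{dom}
p''_\lambda(t)\le p'_\lambda(t+a_\lambda).
\end{equation}
At $t=0$, this is the leave-one-out argument of Craven and Wahba (1979).

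Let $\chi(t)=b^{-2}(b-|t|)_+$. For $|a|\le b$ we have $\chi(t-a)\le C\varphi(t)$ and $|\chi(t-a)-\chi(t)|\le C|a|\varphi(t)$. The difference $\chi(\cdot-a)-\chi$ has integral zero, so
\[
\Big|\int[p'_\lambda(t+a_\lambda)-p'_\lambda(t)]\chi(t)\,dt\Big|\le C|a_\lambda|\int|p'_\lambda-y_\lambda^2|\varphi\le C|a_\lambda|(v_\lambda\bar p_\lambda)^{1/2}.
\]
By (\ref{restr}), the sum over $\lambda$ is at most $C\mathcal E$. Since $\sum_\lambda p'_\lambda=\sum_\lambda p''_\lambda=1$, inequality (\ref{dom}) then gives
\[
\sum_\lambda\int|p'_\lambda(t+a_\lambda)-p''_\lambda(t)|\chi(t)\,dt=\sum_\lambda\int[p'_\lambda(t+a_\lambda)-p'_\lambda(t)]\chi(t)\,dt\le C\mathcal E .
\]
Thus $\int p'\chi\approx\int p''\chi$. Also $\int(\sqrt{p'_\lambda(t+a_\lambda)}-y_\lambda)^2\chi(t)\,dt\le Cv_\lambda$. Together with the last display, this gives $\sum_\lambda\Var_\chi\sqrt{p''_\lambda}\le C\mathcal E$. Clearly $\sum_\lambda\Var_\chi\sqrt{p'_\lambda}\le C\mathcal E$ as well.

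Applying Lemma \ref{Llc} to $(p',\varphi)$, $(p',\chi)$ and $(p'',\chi)$, we conclude that
\[
\int p\,\varphi\approx\int p'\varphi\approx p'(0)\approx\int p'\chi\approx\int p''\chi\approx p''(0).\tag*{$\blacksquare$}
\]

\noindent\textbf{Proof of Proposition \ref{P2}.}
Take $R=1$. Let $h'_\lambda$ be $h_\lambda$ truncated to $[-\log m,\log m]$, and let $h''_\lambda=h_\lambda-h'_\lambda$. Then $Pe^{|h''_\lambda|}\le1+2/m$. This gives $P|h''_\lambda|\le2/m$ and $\E\max_\lambda\sum_i|h''_\lambda(X_i)|\le\log|\Lambda|+2$, so $h''$ contributes an admissible amount.

Put $u_\lambda=h'_\lambda-Ph'_\lambda$, $K_\lambda=\sum_iu_\lambda(X_i)$ and $\phi(t)=\max(-1,\min(1,t/\sqrt m))$. Then
\[
|K_\lambda|\le\sqrt m+\sum_iF_i(\lambda),\qquad F_i(\lambda)=u_\lambda(X_i)\phi(K_\lambda).
\]
Given the design, $F_i$ is a function of $\lambda$ bounded by $2\log m$. We may therefore use Proposition \ref{P1}, conditionally on the design, to replace $F_i(\tl)$ by $F_i(\tl^{(i)})$. With $r^2=\max_G\|d_\beta\|_2^2$, the total cost is at most $C(\log|\Lambda|+mr^2)\log m$. Indeed $\E\,d_{\tb^{(i)}}(X_i)^2\le r^2$. Also $e^y\le1+2y$ on $[0,1]$, which gives $\E\max_G\sum_i(d_\beta(X_i)^2\wedge1)\le\log|G|+2mr^2$.

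For $\lambda=\tl^{(i)}$, the pair $(\lambda,K_\lambda-u_\lambda(X_i))$ is independent of $X_i$. Hence $u_\lambda(X_i)\phi(K_\lambda-u_\lambda(X_i))$ has mean zero. Since $\phi$ is $m^{-1/2}$-Lipschitz, $\E F_i(\tl^{(i)})\le m^{-1/2}\max_\lambda Pu_\lambda^2\le2m^{-1/2}$. Summing over $i$ and dividing by $m$ completes the proof.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.}
In this proof and the next, inequalities and $O(\cdot)$ bounds hold w.h.p. We apply Lemma \ref{Lunif} to deterministic families indexed by points of $\Theta_m$, by labels, and by points of a $1/4$-net of the unit sphere of $\R^q$. This last net has at most $9^q$ points, and it converts the bounds into bounds on Euclidean and operator norms.

Take $\tb$ and $G$ from Lemma \ref{Lnet}. W.h.p.\ $\tb$ is the first minimizer over $G$, and it suffices to study $(P_m-P)d_{\tb}$. Put
\[
B_m=P_m(zz^t),\quad\zeta=(P_m-P)z,\quad\theta=B_m^{-1}P_m(\eps z),\quad\rho=\rho_{\tb},\quad r_i=\eps_i-d_{\tb}(X_i),\quad S=P_m(rz).
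\]
By Lemma \ref{Lunif}, $\|B_m-I\|+|\zeta|+|\theta|\le C\delta$ and $P_md_{\tb}^2\le C\delta^2$. For a unit vector $v$ and $\beta\in G$, we have $\|\rho_\beta v^tz\|_4\le C\delta^s$ and $\|\rho_\beta v^tz\|_{\psi_1}\le C\delta$. Since $s\le2$, it follows that
\begin{equation}\label{rz}
|P(\rho z)|\le C\delta^s,\qquad|(P_m-P)(\rho z)|\le C\delta^{s+1}.
\end{equation}

\emph{Step 1: $|S|\le C_2\delta^s$.} Suppose that $S\ne0$. Let $\beta''\in\Theta_m$ be the neighbour of $\tb+\delta^sS/|S|$, and put $v=\beta''-\tb$ and $\rho'=\rho_{\beta''}-\rho$. Then $|v|\le2\delta^s$ and $v^tS\ge\delta^s|S|/2$. By (A4), $\|\rho'\|_{\psi_2}\le C\delta^s$ and $\|\rho'\|_{\psi_1}\le C\delta^{2s-1}$. Lemma \ref{Lunif}(a) gives
\[
P_m\rho'^2\le C\delta^{4s-2}+C\delta^{2s+2}\le C\delta^{4s-2}.
\]
By Lemma \ref{Lunif}(b) and the Cauchy--Schwarz inequality, $|P_m(r\rho')|\le C\delta^{2s}$. The inequality $Q(\beta'')\ge Q(\tb)$ reads $2v^tS+2P_m(r\rho')\le P_m(v^tz+\rho')^2$. Its right side is at most $C\delta^{2s}$, and the claim follows.

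\emph{Step 2: the label.} Cut each coordinate axis of $\R^q$ at the multiples of $m^{-4}$ in $[-1,1]$. This partitions $\R^q$ into at most $\exp(Cm\delta^2)$ convex boxes. Let $J_\beta(r)$ be the box that contains $m^{-1}\sum_jr_jz(X_j)$. Its level sets are convex, and it does not depend on $X_i$ when $r_i=0$.

For a label $\lambda=(\beta,j)$, let $S_\lambda$ be a fixed point of box $j$ with norm at most $C_2\delta^s$, or $0$ if there is none. Put $D_\lambda=S_\lambda+P(\rho_\beta z)$. Then $|D_\lambda|\le C\delta^s$ and $|S-S_{\tl}|\le m^{-3}\le\delta^4$. From $P_m(\eps z)=S+B_m\tb+P_m(\rho z)$ and (\ref{rz}), we get
\begin{equation}\label{theta}
\theta-\tb=B_m^{-1}[S+P_m(\rho z)]=D_{\tl}+O(\delta^{s+1}).
\end{equation}

\emph{Step 3: conclusion.} Let $h_\lambda=\rho_\beta-z^tD_\lambda$, so that $\|h_\lambda\|_{\psi_1}\le C\delta^s$. By (\ref{theta}),
\[
(P_m-P)d_{\tb}=\zeta^t\tb+(P_m-P)\rho=\zeta^t\theta+(P_m-P)h_{\tl}+O(\delta^{s+2}).
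\]
Given the regressors, $\zeta^t\theta$ is centred with variance $\sigma^2\zeta^tB_m^{-1}\zeta/m\le C\delta^2/m$. By Proposition \ref{P2}, the second term is $O_\PP(\delta^sm^{-1/2}+\delta^{s+2}\log m)$. This proves (\ref{main}).

The condition on $q$ makes (\ref{main}) of order $o_\PP(m^{-1/2})$. Lemma \ref{Ldet} then gives the approximation by $\Gamma_k^0$, and (i). Under $H_1$, take $k=k^0_m+m$. Then $g(m,k,\gamma)\asymp m^{1/2}$, and by Chebyshev's inequality
\begin{equation}\label{power}
\Gamma^0_k=m\,Pd_{\beta^1}/g(m,k,\gamma)+O_\PP(1).
\end{equation}
This proves (ii).\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
We keep the notations of the previous proof, and put $D=D_{\tl}$ and $M=\ddot f(\cdot;0)$, with $M[v,v']=v^tMv'$. Call a term \emph{negligible} if it is $O_\PP(\delta m^{-1/2}+\delta^5\log m)$. For a function $u$, define
\[
\mathcal Ru=(P_m-P)u-\zeta^tB_m^{-1}P_m(zu).
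\]
This operator vanishes on linear functions of $z$. By the first equality in (\ref{theta}),
\begin{equation}\label{exact}
(P_m-P)d_{\tb}=\zeta^t\theta+\mathcal R\rho-\zeta^tB_m^{-1}S,
\end{equation}
and $\zeta^t\theta$ is negligible. We shall use $|P_m(zu)|\le C(P_mu^2)^{1/2}$. By Lemma \ref{Lunif}, we also have $\|(P_m-P)M\|+\|P_m(rM)\|\le C\delta$. Finally, Proposition \ref{P2} with $h_\lambda=z^tx_\lambda$ gives the following fact.
\begin{quote}
(F) If $x=x_{\tl}+O(\delta^4)$, where the $x_\lambda$ are deterministic vectors of norm at most $C\delta^3$, then $\zeta^tB_m^{-1}x$ is negligible.
\end{quote}

\emph{Step 1: $\mathcal R\rho-\frac12\mathcal R(M[\theta,\theta])$ is negligible.} Write $\rho-\frac12M[\theta,\theta]=u_{\tl}+u'$, where
\[
u_\lambda=\rho_\beta-\tfrac12M[\beta+D_\lambda,\beta+D_\lambda],\qquad u'=-\tfrac12M[\theta-\tb-D,\ \theta+\tb+D].
\]
By (A5), $\sup|u_\lambda|\le C\delta^3$. By (\ref{theta}), $\sup|u'|\le C\delta^4$ and $|(P_m-P)u'|\le C\delta^5$. Proposition \ref{P2} shows that $(P_m-P)u_{\tl}$ is negligible. By Lemma \ref{Lunif}, $P_m[z(u_{\tl}+u')]=P(zu_{\tl})+O(\delta^4)$, and (F) applies to this vector.

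\emph{Step 2: $\zeta^tB_m^{-1}[S+P_m(eM)\theta]$ is negligible, where $e_i=\eps_i-z(X_i)^t\theta$.} The Hessian of $Q/m$ is $O(1)$ on the ball $|\beta|\le C\delta$. Compare $\tb$ with the neighbour in $\Theta_m$ of the point at distance $m^{-3}$ from it in the direction $-\nabla Q(\tb)$. This gives $|\nabla Q(\tb)|/m\le Cm^{-3}$. Hence
\[
S=-P_m\big[r\big(\dot f(\cdot;\tb)-z\big)\big]+O(\delta^4).
\]
Next, $e_i=r_i+\rho(X_i)-z(X_i)^t(\theta-\tb)$. By (\ref{theta}) and Lemma \ref{Lunif},
\[
P_m(eM)\theta=P_m(rM)(\tb+D)+P[(\rho-z^tD)M]\tb+O(\delta^4).
\]
Adding the two relations, we obtain
\[
S+P_m(eM)\theta=S'+P[(\rho-z^tD)M]\tb+O(\delta^4),
\]
where $S'=P_m(rw_{\tl})$ and $w_\lambda=M(\beta+D_\lambda)-\dot f(\cdot;\beta)+z$. By (A5), $\sup|w_\lambda|\le C\delta^2$. Lemma \ref{Lunif}(b) then gives $|S'|\le C\delta^3$.

Now enlarge the label by the box that contains $S'$. On each level set of the first box, $S'$ is a linear function of $r$, so the new level sets are convex. The new label does not depend on $X_i$ when $r_i=0$, and still $\log|\Lambda|\le Cm\delta^2$. As with $S$, the vector $S'$ is within $\delta^4$ of a function of the enlarged label of norm at most $C\delta^3$. So (F) applies to that label.

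\emph{Step 3: two quadratic forms.} Up to negligible terms, (\ref{exact}) now equals
\[
\tfrac12\theta^t(\mathcal RM)\theta+\zeta^tB_m^{-1}P_m(eM)\theta,
\]
where $\mathcal R$ acts on $M$ entrywise and $\|\mathcal RM\|\le C\delta$. Condition on the regressors. Then $\theta=K\eps$ with $KK^t=B_m^{-1}/m$, and $e=(I-\Pi)\eps$ for an orthogonal projection $\Pi$ with $K(I-\Pi)=0$. Under (A1), $\Var(\eps^tA\eps)\le C\|A\|_F^2$ for every matrix $A$.

The second form has matrix $(I-\Pi)K'K$, where $K'$ has rows $m^{-1}\zeta^tB_m^{-1}M(X_i)$. This matrix has trace zero and Frobenius norm at most $C\delta/m$, so the form is negligible. The matrix of the first form has Frobenius norm at most $C\delta q^{1/2}/m$. That form may therefore be replaced by its conditional mean,
\[
\frac{\sigma^2}{2m}\mathcal R(u_0+u_1),\qquad u_0=\tr M,\quad u_1=\tr[M(B_m^{-1}-I)].
\]

\emph{Step 4: the mean.} We have $\E\|(P_m-P)M\|_F^2\le Cq/m$, so $(P_m-P)u_1=O_\PP(q\delta m^{-1/2})$. Furthermore,
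\[
u_1(X_i)=-\frac1m\sum_j\big\{M(X_i)[z(X_j),z(X_j)]-\tr M(X_i)\big\}+O(q\delta^2).
\]
The terms with $j\ne i$ are independent and centred given $X_i$, and $P|z|^4\le Cq^2$. So the average has second moment at most $Cq^2/m$. Thus $(P_mu_1^2)^{1/2}=O_\PP(qm^{-1/2}+q\delta^2)$, and $m^{-1}\mathcal Ru_1$ is negligible.

Finally $\mathcal Ru_0=\mathcal R\kappa$, with $\|\kappa\|_{\psi_2}\le Cq$ and $P(z\kappa)=0$. Hence $(P_m-P)\kappa=O_\PP(qm^{-1/2})$ and $|P_m(z\kappa)|\le Cq\delta$. Up to negligible terms, $m^{-1}\mathcal R\kappa$ equals
\[
-\frac1m\zeta^tP_m(z\kappa)=-\frac1{m^3}\sum_{i,j}(z(X_i)-Pz)^tz(X_j)\kappa(X_j).
\]
The diagonal part has mean $-m^{-2}P(\ell\kappa)$ and standard deviation at most $Cq^2m^{-5/2}$. The off-diagonal part is a degenerate $U$-statistic, with standard deviation at most $Cm^{-2}[P(\ell\kappa^2)]^{1/2}\le Cq^{3/2}m^{-2}$. Both fluctuations are negligible, and (\ref{drift}) follows.

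Under the condition on $q$, we get $m^{1/2}\Delta_m/\sigma=-\mu_m+o_\PP(1)$. The variables $V_\mu$ and $V_{-\mu}$ have the same law. The remaining assertions follow from Lemma \ref{Ldet}, applied along subsequences on which $\mu_m$ converges in $[-\infty,\infty]$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
By Lemma \ref{Lnet}, $\hb=(\hat a,\hat\eta)$ tends to zero in probability, so it is an interior point w.h.p. Condition on the $w_i$, and let $n$ be the number of $i\le m$ with $w_i=1$. Put $\pi=1-n/m$, which tends to $1/2$, and $h=(2q/m)^{1/2}$. Over the group $w_i=1$, let $\bar\xi$ be the mean of the $\xi_i$, and put
\[
\Sigma=n^{-1}\sum(\xi_i-\bar\xi)(\xi_i-\bar\xi)^t,\qquad\vartheta=n^{-1}\sum\eps_i(\xi_i-\bar\xi).
\]
By normality, $\bar\xi$ is independent of $(\Sigma,\vartheta)$. Also $\|\Sigma-I\|\to0$, $|\bar\xi|/h\to1$ and $|\vartheta|/h\to\sigma$ in probability.

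Let $\bar e=O_\PP(m^{-1/2})$ be the mean error of this group minus that of the other group. Put $y=\hat\eta^t\bar\xi$ and $y'=y+|\hat\eta|^s-\bar e$. The normal equation for $a$ shows that the mean residual of the group $w_i=1$ is $-\pi y'$. The normal equation for $\eta$ then becomes
\[
\Sigma\hat\eta=\vartheta-\pi y'\big(\bar\xi+s|\hat\eta|^{s-2}\hat\eta\big).
\]
Since $s>1$, the last term has norm $o_\PP(1)(|\hat\eta|+|\bar e|)$. Hence $|\hat\eta|=\sigma h(1+o_\PP(1))$, and $\nu=\pi sy'|\hat\eta|^{s-2}$ tends to zero in probability. Solving for $\hat\eta$ gives
\[
y=\bar\xi^t(\Sigma+\nu I)^{-1}\vartheta-\pi y'\,\bar\xi^t(\Sigma+\nu I)^{-1}\bar\xi .
\]
When $\Sigma\ge I/2$ and $|\nu|\le1/4$, the first term is bounded in absolute value by $\sum_{j\ge0}4^{-j}|\bar\xi^t\Sigma^{-j-1}\vartheta|$. Given $(\Sigma,\vartheta)$, this series has mean at most $Cn^{-1/2}|\vartheta|$, so it is $o_\PP(m^{-1/2})$. The second term is $-\frac12h^2y'(1+o_\PP(1))$. Therefore $y=-\frac12\sigma^sh^{s+2}(1+o_\PP(1))+o_\PP(m^{-1/2})$, and
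\[
\Delta_m=\frac nm\,y+\Big(\frac nm-\frac12\Big)|\hat\eta|^s=-\frac{\sigma^s}4\Big(\frac{2q}m\Big)^{1+s/2}(1+o_\PP(1))+o_\PP(m^{-1/2}).
\]
The theorem follows from Lemma \ref{Ldet}.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.}
Let $\bar f_0$ be $f(\cdot;\beta^0)$ truncated to $[-A_m,A_m]$. By (A6), the two functions agree at all the regressors w.h.p. Fix $k$, and put $n=m+k$, $a_i=\bar f_n(X_i)-\bar f_0(X_i)$ and $\bar a=n^{-1}\sum_{i\le n}a_i$. Then $|a_i|\le2A_m$ and $n^{-1}\sum a_i^2\le v_m^2$. On the event just mentioned,
\[
\Gamma_k(e^{[n]})-\Gamma^0_k=-m^{-1/2}(n/k)^\gamma\sum_{i=m+1}^n(a_i-\bar a).
\]
Given the unordered set of the first $n$ observations, their order is uniform, and $\bar f_n$ is fixed. So the sum is, up to sign, the centred total of a sample of size $k'=\min(k,m)$ drawn without replacement.

Bernstein's inequality holds for such samples, because their exponential moments are dominated by those for sampling with replacement (Hoeffding, 1963, Theorem 4). With probability at least $1-2m^{-L-1}$, the absolute value of the sum is therefore at most $C[(k'\log m)^{1/2}v_m+A_m\log m]$. Now $m^{-1/2}(n/k)^\gamma k'^{1/2}\le2$ and $m^{-1/2}(n/k)^\gamma\le2m^{\gamma-1/2}$. A union bound over $k\le m^L$ gives, w.h.p.,
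\[
\max_k|\Gamma_k(e^{[m+k]})-\Gamma_k^0|\le C\big[v_m(\log m)^{1/2}+m^{\gamma-1/2}\log^2m\big]=o_\PP(1).
\]
Condition (\ref{cons}) at $n=m$ gives $\bar\sigma\to\sigma$ in probability. The limit of the oracle statistic is given by Lemma \ref{Ldet}(a).\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{T5}.}
Part (i) follows from Lemma \ref{Lls}, since $\delta\log m\to0$. For (ii), take $k=k^0_m+m$. Apply Hoeffding's inequality to the truncated functions $f(\cdot;\beta)$, $\beta\in\Theta_m$, and then use (\ref{net}). Uniformly over $\Theta$, the averages of the truncated function over $i\le m$ and over $m<i\le m+k$ differ by $O_\PP(A_m\delta)=o_\PP(1)$. Hence $\Gamma_k(e^{[m+k]})-\Gamma^0_k=o_\PP(m^{1/2})$. By (\ref{power}), $|\Gamma_k^0|\ge cm^{1/2}$ w.h.p. Finally $\bar\sigma\to\sigma$, since $\bar\sigma$ depends only on the historical sample.\hfill$\blacksquare$

\section{Appendix}
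\subsection{Lemmas for Section 3}

\begin{lemma}\label{Llc}
Let $\chi$ be a density on $\R$ with mean zero and finite variance, bounded below on an interval $[-b,b]$. If finitely many log-concave functions $p_\lambda\ge0$ satisfy $\sum_\lambda p_\lambda\equiv1$, then
\[
\sum_\lambda\Big|p_\lambda(0)-\int p_\lambda\chi\Big|\le C\sum_\lambda\Var_\chi\sqrt{p_\lambda},
\]
where $C$ depends only on $\chi$.
\end{lemma}

\noindent\textbf{Proof.}
The differences on the left sum to zero. It is therefore enough to prove the one-sided bound $\int p\chi-p(0)\le C\Var_\chi\sqrt p$ for each bounded log-concave $p$. Put $y=\sqrt p$. The case $\int y\chi=0$ is trivial, so by homogeneity we may suppose that $\int y\chi=1$. With $v=\Var_\chi y$, we then have $\int p\chi=1+v$. If $v$ exceeds a fixed small constant, the bound is again trivial.

Otherwise, each of the intervals $[-b,-3b/4]$, $[-b/2,-b/4]$, $[b/4,b/2]$ and $[3b/4,b]$ contains a point where the concave function $u=\log y$ satisfies $|u|\le C\sqrt v$. Hence $u(0)\ge-C\sqrt v$, and $u$ has a supergradient $a$ at $0$ with $|a|\le C\sqrt v$. If $u(0)\ge0$, we are done.

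If $u(0)<0$, put $x(t)=u(0)+at$, so that $y\le e^x$. Then
\[
y-1\le x+x^2+(y-1)^2.
\]
For $x\le1$ this follows from $e^x-1\le x+x^2$, and for $x>1$ from $y-1\le\frac14+(y-1)^2$. Integrating against $\chi$ gives $0\le u(0)+Cv$. Therefore $p(0)=e^{2u(0)}\ge1-2Cv$.\hfill$\blacksquare$

\begin{lemma}\label{Lunif}
Assume (A1). For a deterministic family of at most $\exp(C_0m\delta^2)$ functions $u$, w.h.p.\ all its members satisfy

(a) $|(P_m-P)u|\le C\delta\|u\|_4+C\delta^2\|u\|_{\psi_1}\le C\delta\|u\|_{\psi_1}$;

(b) $|P_m(\eps u)|\le C\delta\big[\|u\|_{\psi_1}+(P_mu^2)^{1/2}\big]$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\bar u=u-Pu$. From $e^x\le1+x+x^2e^{|x|}$ and the Cauchy--Schwarz inequality, $Pe^{t\bar u}\le\exp(2t^2\|\bar u\|_4^2)$ for $|t|\le1/(2\|\bar u\|_{\psi_1})$. Hence, for fixed weights $a_i$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_ia_i\bar u(X_i)\Big|\le C\big(|a|\,\|u\|_4\sqrt x+\max_i|a_i|\,\|u\|_{\psi_1}x\big).
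\]
Take $x=(C_0+1)m\delta^2$ and use a union bound. The choice $a_i=1/m$ gives (a).

For (b), we have $P_m\eps^4\le C$ and $|P_m\eps|\le\delta$ w.h.p. The second inequality handles the term $(P_m\eps)Pu$. Condition on the errors and take $a_i=m^{-1}\eps_i\mathbf 1\{|\eps_i|\le1/\delta\}$. This part is at most $C\delta\|u\|_{\psi_1}$. For the remaining errors, use the Cauchy--Schwarz inequality with $P_m(\eps^2\mathbf 1\{|\eps|>1/\delta\})\le C\delta^2$.\hfill$\blacksquare$

\begin{lemma}\label{Lnet}
Assume (A1)--(A4), with $\beta^0=0$. Let $\tb$ be the first minimizer of $Q$ over $\Theta_m$. There is a constant $C_1$ such that, w.h.p., $\tb$ belongs to $G=\{\beta\in\Theta_m:|\beta|\le C_1\delta\}$, $|\hb|\le C\delta$ and $P_md_{\hb}^2\le C\delta^2$. Moreover
\[
\Delta_m=(P_m-P)d_{\tb}+O_\PP(\delta/m).
\]
\end{lemma}

\noindent\textbf{Proof.}
By (A4), $\|d_\beta\|_{\psi_2}\le C|\beta|$. Lemma \ref{Lunif} gives, w.h.p.\ and for all $\beta\in\Theta_m$,
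\[
c|\beta|^2\le P_md_\beta^2\le C|\beta|^2,\qquad|P_m(\eps d_\beta)|\le C\delta|\beta| .
\]
So $Q(\beta)\le Q(0)+1$ implies $|\beta|\le C_1\delta$. Let $\beta'$ be the neighbour of $\hb$ in (\ref{net}). Since $Q(\hb)=O_\PP(m)$, we have $Q(\beta')\le Q(\hb)+O_\PP(m^{-4})$. Thus, w.h.p., both $\beta'$ and $\tb$ lie in $G$ and minimize $Q$ over $G$ to within $m^{-3}$. The first assertions follow, and $(P_m-P)(d_{\hb}-d_{\beta'})=O_\PP(m^{-5})$.

We now show that near-minimizers are close to each other, by an argument in the spirit of the isolation lemma of Mulmuley et al.\ (1987). Given the design, the function $F(\eps)=\max_{\beta\in G}\sum_j[2\eps_jd_\beta(X_j)-d_\beta(X_j)^2]$ is convex. Let $\mathbf 1_i$ be the $i$th basis vector. For any two $m^{-3}$-minimizers $\beta_1,\beta_2\in G$ and any $t>0$,
\[
2t\,|d_{\beta_1}(X_i)-d_{\beta_2}(X_i)|\le F(\eps+t\mathbf 1_i)+F(\eps-t\mathbf 1_i)-2F(\eps)+2m^{-3}.
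\]
The second difference is nonnegative, and its Lebesgue integral in $\eps_i$ is at most $4t^2\max_G|d_\beta(X_i)|$. The density $\varphi$ is bounded, and $\E\max_G|d_\beta(X_i)|\le C\delta(m\delta^2)^{1/2}$. Taking $t=m^{-3/2}$, we find that $u=d_{\beta'}-d_{\tb}$ satisfies $P_m|u|=O_\PP(\delta/m)$.

It remains to bound $P|u|$. By H\"older's inequality and (A4), $P|v^tz|\ge c|v|$ for all $v$. On $G$ we also have $P|\rho_{\beta_1}-\rho_{\beta_2}|\le C\delta^{s-1}|\beta_1-\beta_2|$. Hence, for large $m$, every difference $u=d_{\beta_1}-d_{\beta_2}$ with $\beta_1,\beta_2\in G$ satisfies $\|u\|_{\psi_1}\le CP|u|$. Lemma \ref{Lunif}(a), applied to $|u|$, gives $P|u|\le2P_m|u|$ w.h.p.\hfill$\blacksquare$

\begin{lemma}\label{Ldet}
Assume (A1), and put $t_k=k/(m+k)$.

(a) Under $H_0$, $\sup_{k\le T_m}|\sigma^{-1}\Gamma^0_k+\mu t_k^{1-\gamma}|$ converges in law to $V_\mu$. The law of $V_\mu$ is continuous. The probability $\PP[V_\mu>c_\alpha]$ is continuous and strictly increasing in $|\mu|$, with limit one.

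(b) If $Pd_{\hb}^2+P_md_{\hb}^2\to0$ in probability, then $\hat\sigma\to\sigma$ and, under both hypotheses,
\[
\sup_k\big|\Gamma_k(\hat\eps)-\Gamma^0_k-m^{1/2}\Delta_mt_k^{1-\gamma}\big|\to0\quad\text{in probability.}
\]
Consequently, under $H_0$, $Z_\gamma(m)$ converges in law to $V_\mu$ if $m^{1/2}\Delta_m/\sigma\to\mu$ in probability. It tends to infinity if $m^{1/2}|\Delta_m|\to\infty$ in probability.
\end{lemma}

\noindent\textbf{Proof.}
(a) By Lemma 5.3 of Horv\'ath et al.\ (2004), valid for i.i.d.\ centred errors with more than two moments, there are independent Wiener processes $W_{1,m}$, $W_{2,m}$ such that
\[
\sup_{k\ge1}\Big|\Gamma^0_k-\sigma\,\frac{W_{1,m}(k)-(k/m)W_{2,m}(m)}{g(m,k,\gamma)}\Big|=o_\PP(1).
\]
Comparing covariances, the sequence of ratios has the law of $(W(t_k)/t_k^\gamma)_k$. The points $t_k$ have spacing at most $1/m$, and $W(t)/t^\gamma$ extends continuously to $[0,1]$. This gives the convergence.

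The law of $V_0$ is continuous, as $V_0$ is an almost surely positive Gaussian seminorm. By the Cameron--Martin formula, the same holds for $V_\mu$, and $\PP[V_\mu\le c_\alpha]$ is analytic in $\mu$. This probability is nonincreasing in $|\mu|$ (Anderson, 1955) and tends to zero. Being analytic and not constant, it is strictly decreasing in $|\mu|$.

(b) The consistency of $\hat\sigma$ is immediate. Since $k/g(m,k,\gamma)=m^{1/2}t_k^{1-\gamma}$, the expression inside the supremum is the absolute value of
\[
g(m,k,\gamma)^{-1}\sum_{i=m+1}^{m+k}\big[d_{\hb}(X_i)-Pd_{\hb}\big].
\]
Given the historical sample, the summands are i.i.d.\ and centred. The function $g$ increases with $k$, and $\sum_kg(m,k,\gamma)^{-2}\le C$. By the inequality of H\'ajek and R\'enyi (1955), the conditional probability that the supremum exceeds $x$ is at most $Cx^{-2}Pd_{\hb}^2$.\hfill$\blacksquare$

\subsection{Lemma for Section 4}

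\begin{lemma}\label{Lls}
Assume (A1), (A2), $H_0$ and $T_m\le m^L$. For least squares fits, the quantity in (\ref{cons}) satisfies $v_m^2\le C\delta$ w.h.p.
\end{lemma}

\noindent\textbf{Proof.}
Let $\langle\cdot,\cdot\rangle_n$ and $|\cdot|_n$ be the empirical inner product and norm over the first $n$ observations. W.h.p., $\sup_{n\ge m}n^{-1}\sum_{i\le n}\eps_i^4\le C$ by the strong law. Also $\sup_n|U_0|_n^2\le m$ w.h.p., by the maximal inequality for averages.

Write $\eps=\eps'+\eps''$, where $\eps'$ is the centred version of $\eps\mathbf 1\{|\eps|\le\delta^{-1/2}\}$. Then $|\eps''|_n\le C\delta^{1/2}$ for all $n\ge m$. Given the design, Hoeffding's inequality and a union bound give $|\langle\eps',d_\beta\rangle_n|\le C\delta^{1/2}|d_\beta|_n$ w.h.p., for all $\beta\in\Theta_m$ and $m\le n\le m+T_m$. By (\ref{net}),
\[
|\langle\eps,d_\beta\rangle_n|\le C\delta^{1/2}|d_\beta|_n+Cm^{-4}\qquad\text{for all }\beta\in\Theta .
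\]
A least squares estimator satisfies $|d_\beta|_n^2\le2\langle\eps,d_\beta\rangle_n$, and the lemma follows.\hfill$\blacksquare$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Bastian, P., Kutta, T., Langer, S. (2026). Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.

Bates, D.M., Watts, D.G. (1980). Relative curvature measures of nonlinearity. \emph{J. Roy. Statist. Soc. B} 42, 1--25.

Box, M.J. (1971). Bias in nonlinear estimation. \emph{J. Roy. Statist. Soc. B} 33, 171--201.

Chen, Q., Syrgkanis, V., Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

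Chernozhukov, V., W\"uthrich, K., Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.} 116, 1849--1864.

Chu, C.-S.J., Stinchcombe, M., White, H. (1996). Monitoring structural change. \emph{Econometrica} 64, 1045--1065.

Ciuperca, G. (2012). Two tests for sequential detection of a change-point in a nonlinear model. arXiv:1206.2729.

Craven, P., Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numer. Math.} 31, 377--403.

H\'ajek, J., R\'enyi, A. (1955). Generalization of an inequality of Kolmogorov. \emph{Acta Math. Acad. Sci. Hungar.} 6, 281--283.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Horv\'ath, L., Hu\v skov\'a, M., Kokoszka, P., Steinebach, J. (2004). Monitoring changes in linear models. \emph{J. Statist. Plann. Inference} 126, 225--251.

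Hu\v skov\'a, M., Kirch, C. (2012). Bootstrapping sequential change-point tests for linear regression. \emph{Metrika} 75, 673--708.

Kirch, C., Tadjuidje Kamgaing, J. (2015). On the use of estimating functions in monitoring time series for change points. \emph{J. Statist. Plann. Inference} 161, 25--49.

Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M.J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mulmuley, K., Vazirani, U.V., Vazirani, V.V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 105--113.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Qian, C., Wang, G., Wang, Z., Zou, C. (2024). Changepoint detection in complex models: cross-fitting is needed. arXiv:2411.07874.

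Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}.

Vovk, V., Gammerman, A., Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer, New York.

Xu, A., Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{Advances in Neural Information Processing Systems} 30.
\endgroup
\end{document}
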